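# Revisit or Run On-Policy: Optimal Data Collection for Policy Evaluation in Continuing Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the long-run average reward of a policy can be estimated from one trajectory when the learner chooses the actions. The state space may be discrete, continuous or mixed, and no smoothness is assumed. The answer depends on whether the target policy ever returns to exactly the same state. If it does not, no adaptive strategy improves on running the target policy at first order. In an A/B test, it is then optimal to run each policy for one long period. If it does return, we give the exact optimal mean squared error through importance weights that restart at revisited states. One algorithm attains both bounds without knowing the MDP. Finally, for environments with fading memory, we show that the best relative gain over on-policy sampling after $T$ steps is of order $1/\log T$, and we find its exact constant.

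## 1 Introduction

Many systems that need to be evaluated never reset. Marketplaces, data centers and inventory controllers produce one long trajectory, and the quantity of interest is the average reward of a proposed *target* policy. The experimenter may run the target itself or collect data with some other *behavior* policy.

Mukherjee, Hanna and Nowak (2022) showed that this choice matters in finite-horizon tree MDPs. They derived a recursion for the behavior policy with the smallest mean squared error (MSE) and proposed the ReVar algorithm to learn it. They left open MDPs that are not trees, infinite horizons and large state spaces. We treat the setting that has all three features.

Semiparametric theory suggests an answer. It assigns a variance to each stationary distribution of the data, and one can minimize that variance over behavior policies. We show that this minimum is in general unattainable, even with a simulator whose relative error is an arbitrarily small constant. We then find the true optimum over all adaptive strategies and all estimators.

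Our first result concerns targets that never revisit a state. The problem then reduces to a bandit whose arms are the target policies (Theorem 1). Our second result gives the optimal MSE for any single target, with the ReVar recursion as a special case (Theorem 2). We next give an algorithm that attains these values with no model (Theorem 3). Last, we find the second-order term of the optimal MSE under fading memory, and a behavior policy that attains it (Theorem 4).

Section 2 sets up the problem. Sections 3 and 4 treat targets without and with revisits, and Section 5 gives the second-order result. Full proofs are in the appendix.

## 2 Background

### 2.1 Notation

An MDP $M$ has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a start state $s_1$ and a kernel $P(dr,ds'\mid s,a)$. Rewards lie in $[0,1]$. We are given stationary target policies $\pi_1,\dots,\pi_m$. The letter $C$ denotes constants that do not depend on the budget $T$.

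**Assumption 1 (Mixing).** There is $\rho\in(0,1)$ such that, under each $\pi_i$ and from every state, the law of the state after $k$ steps is within $C\rho^k$ of a law $\mu_i$ in total variation. The stationary state-action laws $\mu_i\otimes\pi_i$ are distinct.

Other policies need not mix. We write $\mathbb E_i$ for the stationary expectation under $\pi_i$, and drop the index when only one target is involved.

Let $g$ be the average reward of $\pi$. By Assumption 1 there are bounded functions $Q$ and $V(s)=\sum_a\pi(a|s)Q(s,a)$ such that
$$e_t=R_t-g+V(S_{t+1})-Q(S_t,A_t)$$
has mean zero given $(S_t,A_t)$. Let $\sigma^2(s,a)$ be its conditional variance, and put $\sigma_t^2=\sigma^2(S_t,A_t)$ and $\bar\sigma^2=\mathbb E\,\sigma_t^2$. Running $\pi$ and averaging $R_t-Q(S_t,A_t)+V(S_t)$ gives an MSE of $(\bar\sigma^2+o(1))/T$. We call $\bar\sigma^2$ the *on-policy variance*.

Treating $\sigma^2$ as a reward gives a bounded function $U$ such that
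$$\alpha(s,a)=\sigma^2(s,a)-\bar\sigma^2+PU(s,a)-U(s)\quad\text{satisfies}\quad\sum_a\pi(a|s)\alpha(s,a)=0.\tag{1}$$
Thus $\alpha$ is the advantage of an action in present and future variance. Put $\alpha_t=\alpha(S_t,A_t)$ and $\kappa^2=\mathbb E\,\alpha_t^2$.

The lower bounds in Theorems 1 and 2 use one more condition.

**Assumption 2 (Fixed atoms).** There is a countable set $D\ni s_1$ such that $P(S'=x\mid s,a)=0$ for all $(s,a)$ and all $x\notin D$.

This holds for countable state spaces and for dynamics with continuous noise in at least one coordinate. It also covers mixed systems, such as a queue that sometimes empties.

### 2.2 Policy Evaluation

We estimate $v=\sum_i c_ig_i$ for given nonzero $c_i$. Evaluating one policy corresponds to $c=(1)$, and an A/B test to $c=(1,-1)$. A *strategy* chooses $T$ actions along one trajectory, using all past observations and private randomness, and then outputs an estimate.

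A *past* $z$ is the sequence of states and actions up to the current state $s$, padded to the left with $s_1$ and a fixed action. Two pasts *agree to depth $k$* if they share their last $k$ states and the actions between them. Let $\mathcal N(\rho,\delta)$ be the set of environments that draw $(r,s')$ from a probability law
$$\big(1+\Delta(z,a,r,s')\big)\,P(dr,ds'\mid s,a).$$
Here $|\Delta|\le\delta$, and $\Delta$ differs by at most $\delta\rho^k$ between pasts that agree to depth $k\ge1$. In particular, $\mathcal N(0,\delta)$ is the set of MDPs whose kernel is within a factor $1\pm\delta$ of $P$. Define
$$\mathcal L_T(\rho,\delta)=\inf_{\text{strategies}}\ \sup_{\mathcal N(\rho,\delta)}\mathrm{MSE},\qquad \mathcal L^*(M)=\lim_{\delta\to0}\lim_{T\to\infty}T\,\mathcal L_T(0,\delta).$$
A formula for $\mathcal L^*$ asserts that the inner lower and upper limits lead to the same value. The strategy may depend on $M$, so our lower bounds apply to an oracle that holds a $\delta$-accurate simulator.

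### 2.3 Related Work

For bandits, the optimal allocation samples each arm in proportion to its weight times its standard deviation, and it can be learned (Carpentier et al., 2015). Mukherjee et al. (2022, 2024) extend it to trees. Hanna et al. (2017), Liu and Zhang (2024) and Liu et al. (2025) optimize the behavior policy of episodic importance sampling estimators.

Two works on continuing tasks are closest to ours. Glynn et al. (2020) find the optimal adaptive design for comparing two finite Markov chains with the maximum likelihood estimator. Li et al. (2023) minimize the semiparametric bound over designs that keep one treatment for a whole trajectory. For MDPs, they prove optimality among all designs when the conditional variances are constant. Theorem 1 needs no such condition.

The semiparametric bounds are due to Kallus and Uehara (2022) and Liao et al. (2022), who attain them when nuisance functions can be estimated at sufficient rates. That such bounds can fail without smoothness is known in other problems (Ritov and Bickel, 1990; Robins and Ritov, 1997). Our Lemma 3 builds on their idea of fine-scale random perturbations, and is related to the hardness of testing conditional independence (Shah and Peters, 2020).

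Andradóttir et al. (1995) observed that the ordinary importance sampling estimator requires the sampling chain to approach the target as the run grows. Our lower bounds hold for every estimator. The windowed weights in Section 5 follow Hu and Wager (2023).

## 3 Optimal Data Collection without Revisits

**Definition 1 (Revisits).** A target *revisits* if $\mu(\{x\})>0$ for some state $x$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that no target revisits. Then*
$$\mathcal L^*(M)=\Big(\sum_i|c_i|\,\bar\sigma_i\Big)^2 .$$

For one target this is the on-policy variance. For several, it is attained by running each $\pi_i$ for one period of length proportional to $|c_i|\bar\sigma_i$. Data cannot be shared between two policies at first order, even if they agree in most states.

**Proof (Overview):** We perturb the environment only when the last few steps look typical of a target. The value of that target feels the full perturbation. A behavior policy that seeks out noisy actions makes the recent history atypical and switches the perturbation off. This environment is not Markov. However, its memory can be stored in fine details of the state, which a learner who never sees a state twice cannot decode. The lower bound is proved in Appendix B, and the upper bound follows from Theorem 3. ∎

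**Example 1 (Irrelevant observations matter).** Take one state and two actions, with $\pi=(0.95,0.05)$ and reward variances in the ratio $1:2000$, as in the tree experiment of Mukherjee et al. (2022). The optimal variance $(\sum_a\pi(a)\sigma(a))^2$ is about a tenth of the on-policy variance. Now append an independent uniform number to the state at each step. Values, variances and the semiparametric bound do not change. By Theorem 1 the whole gain is lost, unless the learner is told that the number is irrelevant.

## 4 Optimal Data Collection with Revisits

### 4.1 Oracle Data Collection

Consider one target. Data that arrive at a revisited state by different routes can be pooled, so importance weights can restart there.

**Definition 2 (Design).** A *design* consists of a finite set $X$ of states with $\mu(x)>0$ and a policy $b_x$ for each $x\in X$. An *excursion* runs from one visit to $X$ to the next. An excursion from $x$ follows $b_x$, which may depend on the states and actions of that excursion. For some $\eta>0$ and $N<\infty$, we require that $b_x\ge\eta\pi$ and that $b_x=\pi$ after $N$ steps. Before the first visit to $X$, the design follows $\pi$.

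Let $d(x)$ be the long-run frequency of $x$ under the design. Let $w_t$ be the product of the ratios $\pi/b_x$ from the start of the excursion through step $t$. Define
$$\Sigma(X,b)=\sum_{x\in X}\frac{\mu(x)^2}{d(x)}\;\mathbb E_{b_x}\Big[\sum_{t\in\text{excursion}}w_t^2\sigma_t^2\Big].$$
For $X=\emptyset$ put $\Sigma=\bar\sigma^2$. Let $\Sigma^*$ be the infimum over all designs.

**Theorem 2.** *Under Assumptions 1 and 2, for a single target, $\mathcal L^*(M)=\Sigma^*$.*

**Proof (Overview):** The variance is a convex function of the long-run law of the current excursion. Its gradient near the minimum gives a perturbation about which no behavior policy learns much faster than the optimal design. This perturbation remembers only the current excursion, so it can be hidden as in Theorem 1. The lower bound is proved in Appendix C, and the upper bound follows from Theorem 3. ∎

**Corollary 1.** *Under the same assumptions, suppose $\kappa>0$. Then $\mathcal L^*(M)<\bar\sigma^2$ if and only if the target revisits.*

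**Example 2 (The tree recursion returns).** Suppose that each step jumps to a root $x$ with probability $1-\gamma$, and otherwise follows an atomless kernel $\tilde P$. This is discounted evaluation with observed restarts. Every design with $X=\{x\}$ has $d(x)=\mu(x)=1-\gamma$. Backward induction and Cauchy–Schwarz give $\Sigma^*=(1-\gamma)B(x)^2$, where $B$ is the fixed point of the contraction
$$B(s)=\sum_a\pi(a|s)\sqrt{\sigma^2(s,a)+\gamma\,\tilde PB^2(s,a)} .$$
This is the ReVar recursion, with $\sigma^2$ now including transition noise. It is exactly optimal although the MDP is not a tree.

### 4.2 Renewal Sampling

We now remove the oracle. Fix refining finite partitions that generate the Borel sets of $\mathcal S$. Call a function or policy *simple* if it takes rational values and sees states only through one of these partitions.

A *baseline* is a rational number $\hat g$ and a simple function $\hat Q$. These define $\hat V$ and $\hat e_t$ as in Section 2.1. List all baselines. Also list all excursion policies that equal $\eta\pi+(1-\eta)b'$ for $N$ steps and $\pi$ afterwards, with $b'$ simple and $\eta$ rational. Repeat entries so that the $j$-th ones have $|\hat g|,|\hat Q|,N,1/\eta\le j$.

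A *plan* is a design together with a baseline. If $X=\emptyset$, its estimate is the average of $R_t-\hat Q(S_t,A_t)+\hat V(S_t)$. Otherwise, for an excursion from $x$ to $x'$ with final weight $w$, put
$$Y=\sum_tw_t(\hat e_t-\xi)+w\,u(x')-u(x).\tag{2}$$
Choose $\xi\in\mathbb R$ and $u:X\to\mathbb R$, with $u=0$ at one fixed state, so that the sample mean of $Y$ vanishes for each $x$. The estimate is $\hat g+\xi$, or $0$ if the system is singular. All estimates are clipped to $[0,1]$.

**Algorithm 1 (Renewal Sampling).** Let $n=\lceil\log\log T\rceil$.

1. Run each target for $\sqrt T$ steps. Let $\hat X$ be the states that occupy at least a fraction $1/n$ of its run.
2. For each target, form all plans with $X\subseteq\hat X$ from the first $n$ entries of the lists. Run each for $\sqrt T$ steps, and estimate its asymptotic variance $s^2$ and frequencies $d(x)$ as in Appendix D.
3. For each target keep the plan with the smallest estimate $\hat s_i$. Divide the remaining steps into periods $T_i\propto|c_i|\hat s_i+1/\log T$.
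4. Run each kept plan for its period. In (2), use the first $\lfloor(1-T^{-1/8})\hat d(x)T_i\rfloor$ excursions from each $x$, or all of them if there are fewer. Return the $c$-weighted sum of the estimates.

**Theorem 3.** *For every $M$ satisfying Assumption 1, Algorithm 1 has*
$$\lim_{\delta\to0}\limsup_{T\to\infty}\ \sup_{\mathcal N(0,\delta)}T\cdot\mathrm{MSE}\le\Big(\sum_i|c_i|\sqrt{\Sigma_i^*}\Big)^2 .$$

The algorithm is not told the kernel, the mixing rate or the revisited states. The proof is in Appendix D.

## 5 Optimal Data Collection Beyond First Order

An environment in $\mathcal N(\rho,\delta)$ is an infinite tree MDP whose nodes are pasts and whose memory fades at rate $\rho$. For these trees we can say exactly how fast the benefit of active data collection vanishes.

**Theorem 4.** *Let Assumption 1 hold with rate $\rho$, and let every $\bar\sigma_i>0$. Let $\delta_T=o(\log^{-2}T)$ and $\delta_T=T^{-o(1)}$. Then*
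$$\sqrt{T\,\mathcal L_T(\rho,\delta_T)}=\sum_i|c_i|\bar\sigma_i-\frac{\log(1/\rho)}{4\log T}\sum_i\frac{|c_i|\,\kappa_i^2}{\bar\sigma_i^3}+o\Big(\frac1{\log T}\Big).$$
*In particular, for one target,*
$$T\,\mathcal L_T(\rho,\delta_T)=\bar\sigma^2-\frac{\kappa^2\log(1/\rho)}{2\bar\sigma^2\log T}+o\Big(\frac1{\log T}\Big).$$

The theorem holds for every state space, including finite ones. The first-order gain of Corollary 1 is therefore removed by a vanishing violation of the Markov property.

**Proof (Overview):** Effects older than $n\approx\log T/(2\log(1/\rho))$ steps are below the noise level. The upper bound runs
$$b(a|s)=\pi(a|s)\Big(1+\frac{\alpha(s,a)}{2\bar\sigma^2n}\Big)\tag{3}$$
and uses importance weights over the last $n$ steps. For the lower bound, the environment records each $\alpha_t$ as a debt. It collects the debt by weakening its perturbation over the following steps, at a rate proportional to their variance. Every behavior policy then gains information at no more than the on-policy rate. The proof is in Appendix E. ∎

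## 6 Conclusion and Future Works

In a continuing task, active data collection can lower the leading term of the MSE only through states that recur exactly. We found the optimal MSE with and without such states, an algorithm that attains it, and the sharp logarithmic gain under fading memory.

The results are asymptotic, and Algorithm 1 establishes attainability without being tuned for practice. The lower bounds use irregular alternatives, so smoothness or parametric assumptions may allow larger gains. Theorems 1 and 2 do not cover deterministic moves between continuous states. We also leave open the optimal comparison of several targets when some of them revisit.

## A Support Lemmas

We use two standard facts.

- **(F1)** In any environment run with $\pi$, the long-run mean of $\hat e_t$ is the average reward minus $\hat g$, for any number $\hat g$ and bounded $\hat Q$. This follows by telescoping.
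- **(F2)** Under Assumption 1, the Poisson equation writes a centered sum of a bounded function of $(S_t,A_t)$ as a martingale with bounded increments plus $O(1)$. Azuma's inequality therefore applies to such sums.

For a function $\phi$ of the past, let $\mathrm{osc}_k\phi$ be its largest difference between pasts that agree to depth $k$. For $k=0$ any two pasts are allowed.

**Lemma 1 (Forgetting).** *For each $\rho'\in(\rho,1)$ there is $\delta_0>0$ such that the following holds uniformly on $\mathcal N(\rho,\delta_0)$. If $\mathrm{osc}_k\phi\le\rho^k$ for all $k\ge0$, then the mean of $\phi$ after $k$ steps of $\pi$ is within $C\rho'^k$ of a constant that does not depend on $k$ or on the initial past.*

*Proof.* Fix $\rho_1\in(\rho,\rho')$ and use the seminorm $\|\phi\|=\sup_k\rho_1^{-k}\mathrm{osc}_k\phi$. Let $L$ and $L'$ be the one-step expectation operators of $\pi$ in $M$ and in the perturbed environment.

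For $j\ge1$, coupling the futures gives $\mathrm{osc}_jL^k\phi\le\mathrm{osc}_{j+k}\phi$. For $j=0$, write $\phi$ as a constant plus $\sum_{l\ge1}\phi_l$, where $\phi_l$ depends on the past to depth $l$ and $|\phi_l|\le\rho_1^{l-1}\|\phi\|$. Assumption 1 gives
$$\mathrm{osc}_0L^k\phi_l\le C\rho^{(k-l)_+}\rho_1^l\|\phi\|.$$
Summing over $l$ shows that $\|L^k\|\le C\rho_1^k$.

The operator $L'-L$ integrates against $\Delta$ and annihilates constants, so $\|L'-L\|\le2\delta_0$. Hence $\|L'^k\|\le C(\rho_1+2C\delta_0)^k\le C\rho'^k$ for small $\delta_0$. The intervals spanned by the values of $L'^k\phi$ are nested, so they shrink to a point at this rate. ∎

In particular, average rewards exist on $\mathcal N(\rho,\delta_0)$, and the targets mix uniformly on $\mathcal N(0,\delta_0)$. We take $\delta\le\delta_0$ from now on.

A *tilt of memory $n$* is a bounded function $h(z,a,r,s')$ that depends on $z$ to depth $n$ and has mean zero under $P(\cdot|s,a)$. Write $h_t$ for its value at step $t$. Let $E_\theta$ be the environment with $\Delta=\theta h$, and put
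$$J=\sum_ic_i\,\mathbb E_i[h_t\,e_{i,t}],\qquad\theta_0=T^{-1/2}\log T.$$

**Lemma 2 (Information bound).** *Let $|h|\le C$, $n\le N\le\log^4T$ and $1/C\le I\le C$. Suppose that in $M$, from every past and under every strategy, the sum of $h_t^2$ over $N$ steps has mean at most $NI$. Then every strategy satisfies*
$$\sup_{|\theta|\le\theta_0}\sqrt{T\cdot\mathrm{MSE}(E_\theta)}\ge J/\sqrt I-O(\log^{-2}T).$$

*Proof.* Assume $J>0$. For any strategy, the likelihood ratio of the data against $M$ is $\prod_t(1+\theta h_t)$. Its Fisher information is $\sum_t\mathbb E_\theta[h_t^2/(1+\theta h_t)^2]$. Changing measure within each block of $N$ steps bounds this by
$$I_T=(T+N)\,I\,(1+C\theta_0)^{N+2}=TI\,(1+T^{-1/2+o(1)}).$$
Take the cosine-squared prior on $[-\theta_0,\theta_0]$. The van Trees inequality (Gill and Levit, 1995) says that every estimator of $\theta$ then has Bayes MSE at least $(I_T+10/\theta_0^2)^{-1}$.

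By (F1), $g_i(E_\theta)-g_i$ is $\theta$ times the long-run mean of $\int h\,e_i\,dP$ under $\pi_i$ in $E_\theta$. This bounded function depends on the last $n$ steps. Over $n+k$ steps, $E_\theta$ and $M$ differ by $O((n+k)\theta_0)$ in total variation, and $M$ is within $C\rho^k$ of stationarity after $k$ steps. Taking $k=C\log T$ gives
$$v(E_\theta)=v(M)+\theta J+O(T^{-1+o(1)}).$$
Now apply the van Trees bound to $(\hat v-v(M))/J$. ∎

Fix a finite measurable partition of $\mathcal S\times\mathcal A$ that separates $D\times\mathcal A$ from its complement. Call the cell $y(s,a)$ the *symbol* of $(s,a)$. Take finitely many words $\omega=\omega_1\cdots\omega_{|\omega|}$ of symbols, in which only the first letter may lie in $D\times\mathcal A$. For each word take a bounded $h_\omega(s,a,r,s')$ with mean zero under $P(\cdot|s,a)$. The associated *word tilt* is
$$h_t=\sum_\omega\mathbf 1\{\text{the symbols up to time }t\text{ end with }\omega\}\;h_\omega(S_t,A_t,R_t,S_{t+1}).$$

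**Lemma 3 (Hiding memory).** *Let Assumption 2 hold, and fix a word tilt and $\delta>0$. There is $\theta_1>0$ such that, for all $|\theta|\le\theta_1$, every $T$ and every strategy with bounded output,*
$$\sup_{\mathcal N(0,\delta)}\mathrm{MSE}\ge\mathrm{MSE}(E_\theta).$$

Clipping the output to the range of $v$ never increases the error, so boundedness is no restriction.

*Proof.* **Step 1 (Random MDPs).** Take refining finite partitions of $\mathcal S\setminus D$ that separate points, indexed by $j$. Put $u_{\omega,1}\equiv1$. For $2\le k\le|\omega|$, let $u_{\omega,k}$ vanish on $D$ and equal an independent uniform sign on each cell of the $j$-th partition. With $y=y(s,a)$, define
$$\varphi=\Big[1+\theta\sum_\omega\beta^{1-|\omega|}\mathbf 1\{y=\omega_{|\omega|}\}\,u_{\omega,|\omega|}(s)\,h_\omega\Big]\prod_\omega\prod_{k<|\omega|}\Big[1+\beta\,\mathbf 1\{y=\omega_k\}\,u_{\omega,k}(s)\,u_{\omega,k+1}(s')\Big].$$
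Let $M_j$ have kernel $\varphi P/Z_j$, where $Z_j(s,a)=\int\varphi\,dP$. Choose $\beta>0$ and then $\theta_1$ so that $|\varphi-1|\le\delta/3$. Then $M_j\in\mathcal N(0,\delta)$ for every choice of signs.

**Step 2 (Normalizers).** Fix $(s,a)$ and draw two independent transitions from $P(\cdot|s,a)$. By Assumption 2, those among $s$ and the two successors that lie outside $D$ are almost surely distinct. They lie in distinct cells for large $j$. Averaging over the signs of a successor then turns its double product into one, and the first bracket integrates to one. By bounded convergence, the first two moments of $Z_j(s,a)$ tend to one. So $Z_j(s,a)\to1$ in probability.

**Step 3 (Likelihood).** Under $M$ and any strategy, the visited states outside $D$ are almost surely distinct. For large $j$ their signs are therefore independent.

Expand the first bracket at every step of $\prod_t\varphi_t$. Each term of the expansion selects at most one word per step. Group the other factors into chains, where chain $(\omega,t)$ contains the $k$-th factor of $\omega$ at time $t-|\omega|+k$ for each $k<|\omega|$. Different chains involve different signs.

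Average the signs of a chain from last to first. The chain alone has mean one. Multiplied by $\mathbf 1\{y_t=\omega_{|\omega|}\}u_{\omega,|\omega|}(S_t)$, it has mean $\beta^{|\omega|-1}$ if $\omega$ ends at time $t$, and zero otherwise. This includes chains that would begin before time 1, since $s_1\in D$.

The mean of $\prod_t\varphi_t$ over the signs is thus exactly $\prod_t(1+\theta h_t)$. By Step 2 and bounded convergence, the law of the data under the random $M_j$ tends in total variation to its law under $E_\theta$.

**Step 4 (Values).** Step 3 also applies to two independent runs of $\pi_i$ from $s_1$. So, for fixed $k$, the expected $k$-th reward in $M_j$ converges in mean square to that in $E_\theta$. For small $\theta_1$, Lemma 1 applies to both environments and shows that these rewards are within $C\rho'^k$ of the average rewards. Hence $v(M_j)\to v(E_\theta)$ in probability. The MSE in $M_j$, averaged over the signs, therefore tends to $\mathrm{MSE}(E_\theta)$. ∎

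## B Lower Bound without Revisits

Fix $\varepsilon>0$. Choose symbols on which the laws $\mu_i\otimes\pi_i$ are distinct and on which each $\sigma_i^2$ varies by at most $\varepsilon$.

Call an interval of $\ell$ steps *$i$-typical* if it avoids $D$ and its empirical symbol distribution is within $\varepsilon'$ of $\mu_i\otimes\pi_i$ in total variation. Take $\varepsilon'\le\varepsilon$ so small that no interval is typical for two targets. Say that time $t$ has *type $i$* if the $\ell$ intervals ending at $t-\ell+1,\dots,t$ are all $i$-typical.

Put $h_t=\mathrm{sign}(c_i)\,e_{i,t}/\bar\sigma_i$ if $t$ has type $i$ and $\bar\sigma_i>0$, and $h_t=0$ otherwise. This is a word tilt.

**Step 1 (Signal).** No target revisits, so $\mu_i(D)=0$. By (F2) and a union bound, a time has type $i$ under stationary $\pi_i$ with probability at least $1-\varepsilon$ when $\ell$ is large. Hence $J\ge\sum_i|c_i|\bar\sigma_i-C\varepsilon$.

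**Step 2 (Information).** Consider any $\ell$ consecutive times on any trajectory. Two typed times among them share an interval, so they have the same type $i$. The interval ending at the last of them is $i$-typical and covers the others. The conditional variances of $h_t$ over these $\ell$ times therefore sum to at most $\ell(1+C\varepsilon)$.

Lemma 2 applies with $N=2\ell$ and $I=1+C\varepsilon$, where $C$ does not depend on $\varepsilon$. Apply Lemma 3 and let $\varepsilon\to0$. ∎

## C Lower Bound with Revisits

If the target does not revisit, Theorem 2 follows from Theorem 1. Otherwise let $D_+=\{x:\mu(x)>0\}\subseteq D$ and fix $x_0\in D_+$. We may assume $\Sigma^*>0$.

A *cycle* runs from $x_0$ to the next visit to $x_0$. A *cycle policy* is any randomized rule for a cycle that follows $\pi$ after some fixed number of steps. Its cycles have geometric tails by Assumption 1.

The *current excursion* is the sequence of states and actions since the last visit to $D_+$, including the present action. Let $q_b$ be its long-run law when the cycle policy $b$ is repeated, and let $p=q_\pi$. The set $\mathcal Q$ of these laws is convex, because we can randomize at the start of a cycle.

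We identify these laws with densities. The reference measure is the sum, over $x\in D_+$ and $k\ge1$, of the laws of current excursions of length $k$ from $x$ under uniform actions. Every $q\in\mathcal Q$ is at most $|\mathcal A|^k$ on excursions of length $k$. Put $F(q)=\int_{p>0}p^2\sigma^2/q$ and $F_\eta(q)=F((1-\eta)q+\eta p)$.

**Step 1 ($F_\eta\ge\Sigma^*$ on $\mathcal Q$).** Let $b$ be a cycle policy with law $(1-\eta)q+\eta p$, equal to $\pi$ after $N$ steps. Mix in a small probability of acting uniformly for those $N$ steps. This multiplies $F$ by at most a factor arbitrarily close to one, and ensures $b\ge\eta'\pi$ for some $\eta'>0$.

For a finite $X$ with $x_0\in X\subseteq D_+$, define $q^X$, $p^X$ and $F^X$ from excursions since the last visit to $X$. Following Derman and Strauch (1966), let $b_x$ be the conditional law under $q^X$ of the present action given the rest of the excursion. This is a design.

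By induction on length, $q^X$ restricted to excursions from $x$ equals the frequency of $x$ times the excursion law of $b_x$. These frequencies are therefore invariant for the design's chain on $X$. That chain is irreducible, so they equal $d(x)$. It follows that $p^X/q^X=w_t\,\mu(x)/d(x)$, and so $F^X=\Sigma(X,b)\ge\Sigma^*$.

Both $p^X/q^X$ and $p/q_b$ are conditional expectations of the same bounded density on cycle histories. They agree whenever the last visit to $D_+$ was in $X$. Hence $F^X\to F(q_b)$ as $X\uparrow D_+$, which proves the claim.

**Step 2 (A dual certificate).** The function $F_\eta$ is Lipschitz in $L^1$, so it is at least $\Sigma^*$ on the closure $\bar{\mathcal Q}$. We use Ekeland's (1974) principle for a continuous function bounded below on a complete metric space. It gives $q\in\bar{\mathcal Q}$ with
$$F_\eta(q')\ge F_\eta(q)-\eta\|q'-q\|_1\quad\text{for all }q'\in\bar{\mathcal Q}.$$
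Put $f=p/((1-\eta)q+\eta p)\le1/\eta$, with $f=0$ where $p=0$. Differentiating from $q$ toward $q'$ gives $(1-\eta)\int f^2\sigma^2(q'-q)\le2\eta$. Therefore
$$J:=\int f\sigma^2p=F_\eta(q)\ge\Sigma^*,\qquad I:=\sup_{q'\in\mathcal Q}\int f^2\sigma^2q'\le\frac{J+2\eta}{1-\eta}.$$
Thus $J^2/I\ge(1-\eta)(\Sigma^*-2\eta)$.

**Step 3 (A word tilt).** Restrict $f$ to excursions of length at most $n$ that start in a finite set $X$. This does not increase $I$, and it changes $J$ arbitrarily little. Set $f=0$ on excursions that meet $D\setminus D_+$, which are $p$-null.

Now approximate $f$ in $L^2$ by a function of finitely many symbols, giving each $x\in X$ its own symbols. The bound $q\le|\mathcal A|^n$ makes the changes in $I$ and $J$ arbitrarily small. Then $h_t=f_te_t$ is a word tilt, and $J$ is the quantity in Lemma 2.

**Step 4 (Arbitrary strategies).** Take any $N$-step strategy started at $x\in X$. Consider the following run.

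1. Start at $x_0$ and follow $\pi$ until $x$ is reached, giving up after $N_1$ steps.
2. If $x$ was reached, run the strategy.
3. Follow $\pi$ until $x_0$ is reached.

The run has mean length at most $N+C$. Given the earlier cycles, each of its cycles follows a cycle policy, so its expected sum of $f_t^2\sigma_t^2$ is at most $I$ times its expected length. Sum over cycles and let $N_1\to\infty$. The strategy then has $\mathbb E\sum_th_t^2\le I(N+C)$.

From an arbitrary past, at most $n$ steps before the first visit to $X$ can contribute. So Lemma 2 applies with $I+C/N$ in place of $I$. Apply Lemma 3, and let $N\to\infty$ and then $\eta\to0$. ∎

**Proof of Corollary 1.** Theorem 1 gives one direction. For the other, take $X=\{x_0\}$ and $b=\pi(1+\lambda\alpha)$ for the first $N$ steps of each excursion. Write $\mathbb E_b$ for the long-run mean under this design. Then $W=w_t\mu(x_0)/d(x_0)=1+O(\lambda)$ and $\mathbb E_b[W\sigma_t^2]=\bar\sigma^2$. By (1),
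$$\Sigma=\mathbb E_b[W^2\sigma_t^2]=2\bar\sigma^2-\mathbb E_b\sigma_t^2+O(\lambda^2)=\bar\sigma^2-\mathbb E_b\alpha_t+O(\lambda^2).$$
For large $N$ we have $\mathbb E_b\alpha_t\ge\lambda\kappa^2/2-O(\lambda^2)$. A small $\lambda>0$ gives $\Sigma<\bar\sigma^2$. ∎

## D MSE of Renewal Sampling

Primes denote quantities in the true MDP $M'\in\mathcal N(0,\delta)$. All bounds are uniform in $M'$. Estimates are clipped, so events of probability $O(T^{-2})$ can be ignored.

**Step 1 (Scales).** Apply (F2) from each pilot time to the indicator of the state seen at that time. A union bound shows that every $x\in\hat X$ has $\mu'(x)\ge1/(2n)$. For small $\delta$ and large $T$, any fixed finite set of atoms of $\mu$ lies in $\hat X$.

From any state, $\pi$ reaches a given $x\in\hat X$ within $C\log n$ steps with probability at least $1/(4n)$. Every plan has $b_x\ge\pi/n$, so it does so with probability at least $n^{-C\log n}$. Return times therefore have exponential tails on the scale $T^{o(1)}$. The weights, the baselines and the number of plans are also $T^{o(1)}$. In particular, the pilots use $o(T)$ steps.

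**Step 2 (Plans with $X=\emptyset$).** Each summand minus $g'$ equals
$$e'_t+(Q'-V'-\hat Q+\hat V)(S_t,A_t)+V'(S_t)-V'(S_{t+1}).$$
The first two terms are orthogonal martingale differences and the rest telescopes. Put
$$s^2=\bar\sigma'^2+\mathbb E'(Q'-V'-\hat Q+\hat V)^2.$$
The error is a centered term of variance $s^2/T_i+O(T^{-2+o(1)})$, plus a remainder $O(T^{-1+o(1)})$.

Estimate $s^2$ by the batch-means variance from $T^{1/4}$ pilot batches. Each normalized batch sum is sub-Gaussian on the scale $T^{o(1)}$, with conditional variance $s^2+O(T^{-1/8+o(1)})$. So the estimate has error $O(T^{-1/8+o(1)})$.

**Step 3 (Plans with $X\ne\emptyset$).** Consider an excursion from $x$ under $\pi$. Let $m(x)$ be its mean length, $\Pi(x,\cdot)$ the law of its endpoint, and $r(x)$ its mean sum of $\hat e_t$. The population version of (2) is
$$\xi m+u-\Pi u=r.$$
On $X$ we have $\mu'\Pi=\mu'$ and $\sum_x\mu'(x)m(x)=1$. Hence $\xi=\sum_x\mu'(x)r(x)$, which equals $g'-\hat g$ by (F1). The inverse of this system is bounded by a constant times the largest mean hitting time, which is $T^{o(1)}$.

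Excursions from $x$ are i.i.d. and independent across $x$. Linearizing the empirical system gives the error $\sum_x\mu'(x)\bar Y_x$, plus a remainder of $L^2$ norm $O(T^{-1+o(1)})$. Here $\bar Y_x$ is the sample mean of $Y$ at the population solution. Put
$$s^2=\sum_{x\in X}\frac{\mu'(x)^2}{d'(x)}\,\mathbb E'[Y^2\mid x].$$
Estimate $d'$ and $s^2$ by substituting pilot averages and the pilot solution of the system. By Step 1 these estimates have error $O(T^{-1/4+o(1)})$. So the required excursions occur within the period, and the leading error term has variance $(1+o(1))s^2/T_i$.

**Step 4 (A good plan exists).** Fix a design with $\Sigma\le\Sigma^*+\varepsilon$. In $M$, with the baseline $(g,Q)$, we have $s^2=\Sigma$. For nonempty $X$ this holds because $\xi=0$, $u=0$ and $Y=\sum_tw_te_t$.

Listed policies and baselines approximate this plan boundedly and almost everywhere, with a common $N$ and $\eta$. By dominated convergence and the geometric tails, $s^2$ is continuous along this approximation. It is also continuous as $\delta\to0$, uniformly in $M'$. So one fixed listed plan has $s^2\le\Sigma^*+2\varepsilon$ on $\mathcal N(0,\delta)$ for small $\delta$. This plan is tried for all large $T$, and the selected plan has $s^2\le\Sigma^*+2\varepsilon+o(1)$.

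**Step 5 (Combining the periods).** Given the pilots, the leading error terms of different periods are orthogonal. Clipping alters an estimate only outside $[0,1]$. If $g_i\in(0,1)$ this has negligible probability for small $\delta$. If $g_i\in\{0,1\}$ then $\bar\sigma_i=0$, and that period contributes at most $O(\sqrt\varepsilon)$ to $T\cdot\mathrm{MSE}$. Its cross terms then vanish with $\varepsilon$ by Cauchy–Schwarz. Finally, the choice of $T_i$ gives
$$T\sum_ic_i^2s_i^2/T_i\le\Big(\sum_i|c_i|s_i\Big)^2+o(1).$$
Let $\delta\to0$ and then $\varepsilon\to0$. ∎

## E The Second-Order Term

Run $\pi$ in $M$ from any state. Then $G=\sum_{j=1}^n\alpha_j$ is a martingale with bounded increments, and uniformly in the start state,
$$\mathbb E[G\sigma_n^2]=\kappa^2+o(1),\qquad\mathbb E[G^2\sigma_n^2]=n\kappa^2\bar\sigma^2+o(n),\qquad\mathbb E\Big[\sigma_n^2\sum_j\alpha_j^2\Big]=n\kappa^2\bar\sigma^2+o(n).\tag{4}$$

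For the first identity, let $\zeta_k(s,a)$ be the mean of $\sigma^2-\bar\sigma^2$ taken $k$ steps after $(s,a)$. Then $|\zeta_k|\le C\rho^k$, and $\sum_k\zeta_k=\alpha+U$ up to a constant. So
$$\mathbb E[G\sigma_n^2]=\sum_j\mathbb E[\alpha_j\zeta_{n-j}(S_j,A_j)]\to\mathbb E[\alpha(\alpha+U)]=\kappa^2.$$
For the other two, drop the last $\sqrt n$ terms of the sum, which costs $o(n)$. Given the remaining terms, $\sigma_n^2$ has conditional mean $\bar\sigma^2+o(1)$.

### E.1 Upper Bound

Fix $\rho'\in(\rho,1)$, and let $n=\lceil\log T/(2\log(1/\rho'))\rceil$ and $\lambda=1/(2\bar\sigma^2n)$. Write $\delta=\delta_T$. For each target, run (3) for a period of $T_i\asymp T$ steps. Let
$$W_t=\prod_{j=t-n+1}^t(1+\lambda\alpha_j)^{-1}\le C.$$
Estimate the true value $g'$ by $g$ plus the average of $W_te_t$, omitting the first $n$ steps of the period.

**Step 1 (Second moment in $M$).** We have $\mathbb E|G|^3=O(n^{3/2})$ and $\lambda n=O(1)$. Taylor expansion therefore gives
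$$W_n=1-\lambda G+\tfrac{\lambda^2}2\Big(G^2+\sum_j\alpha_j^2\Big)$$
up to an error of mean absolute value $O(n^{-3/2})$ under $\pi$. By (4), from any start state,
$$\mathbb E_b[W_n^2\sigma_n^2]=\mathbb E_\pi[W_n\sigma_n^2]=\bar\sigma^2-\lambda\kappa^2+n\lambda^2\kappa^2\bar\sigma^2+o(1/n)=s^2+o(1/n),$$
where $s^2=\bar\sigma^2-\kappa^2/(4\bar\sigma^2n)$.

**Step 2 (Noise).** In the true environment, let $m_t$ be the mean of $e_t$ given the past and the action, so $|m_t|\le C\delta$. The terms $W_t(e_t-m_t)$ are martingale differences. Changing measure over $n$ steps bounds their variance by $(1+\delta)^n(s^2+o(1/n))$. This is $s^2+o(1/n)$, because $\delta=o(n^{-2})$.

**Step 3 (Bias).** Let $\chi_t=W_tm_t-(g'-g)$, so $|\chi_t|\le C\delta$. The weight $W_t$ turns the last $n$ actions into actions of $\pi$. By (F1) and Lemma 1, the conditional mean of $\chi_t$ given the history up to $S_{t-n+1}$ is $O(\delta\rho'^n)=O(\delta/\sqrt T)$.

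After these conditional means are subtracted, terms at least $n$ apart are orthogonal. The average of $\chi_t$ therefore has $L^2$ norm $O(\delta\sqrt{n/T})=o(1/(n\sqrt T))$.

**Step 4 (Allocation).** Take $T_i\propto|c_i|s_i$. The martingale parts of different periods are orthogonal, so
$$\sqrt{T\cdot\mathrm{MSE}}\le\sum_i|c_i|s_i+o(1/n)=\sum_i|c_i|\Big(\bar\sigma_i-\frac{\kappa_i^2}{8\bar\sigma_i^3n}\Big)+o(1/n).$$
Let $\rho'\downarrow\rho$. ∎

### E.2 Lower Bound

Fix a small $\varepsilon>0$. Constants below do not depend on $\varepsilon$. We construct a tilt of memory $n$ with $|h|\le C_0$.

Let $n$ be the largest integer with $2C_0\theta_0\le\delta_T\rho^n$. Then $E_\theta\in\mathcal N(\rho,\delta_T)$ for $|\theta|\le\theta_0$, and
$$n=(1+o(1))\frac{\log T}{2\log(1/\rho)}.$$

**Step 1 (Types).** Let $\ell=\lceil\varepsilon n\rceil$. Fix a finite partition on which the laws $\mu_i\otimes\pi_i$ differ. Call an interval of $\ell$ steps *$i$-typical* if its empirical law on this partition, and its averages of $\alpha_i$ and $\sigma_i^2$, are within $\varepsilon$ of their stationary values under $\pi_i$. For small $\varepsilon$, no interval is typical for two targets.

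Time $t$ has *type $i$* if every interval of $\ell$ steps inside its window $\{t-n+1,\dots,t\}$ is $i$-typical. By (F2), under stationary $\pi_i$ this fails with probability exponentially small in $n$.

Consecutive maximal runs of typed times are separated by at least $n-\ell$ untyped times. If their types differ, their windows cannot share an interval of $\ell$ steps. If their types agree, the gap contains a window with an atypical interval, and that interval lies in $n-\ell+1$ consecutive windows.

**Step 2 (Debt).** Fix $i$ and drop the index. If $t$ has type $i$, the sums of $\alpha_j$ and of $\sigma_j^2-\bar\sigma^2$ over any subinterval of its window are at most $C_1\varepsilon n$ in absolute value. Put
$$H=n(\bar\sigma^2-2C_1\varepsilon),\qquad\Lambda_{j,t}=\sum_{k=j+1}^t\sigma_k^2,\qquad\Gamma_t=\sum_{j=t-n+1}^t\alpha_j\,(1-\Lambda_{j,t}/H)_+ .$$
The quantity $\Gamma_t$ is the outstanding debt. At a time of type $i$ and for large $n$, we have $\Lambda_{j,t-1}\ge H$ for $j\le t-n+1$. Hence
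$$\Gamma_{t-1}+\alpha_t-\Gamma_t=\sigma_t^2\,x_t,\qquad x_t=\frac1H\sum_{j=t-n+2}^{t-1}\alpha_j\,a_j,\qquad a_j=\min\Big\{1,\frac{(H-\Lambda_{j,t-1})_+}{\sigma_t^2}\Big\}.\tag{5}$$
If $\sigma_t=0$, put $x_t=0$. Otherwise the coefficients $a_j\in[0,1]$ are nondecreasing in $j$, and equal one except for the first $C\varepsilon n$ indices. Summation by parts gives $|x_t|\le C\varepsilon$, and likewise $|\Gamma_t|,|\Gamma_{t-1}|\le C_1\varepsilon n$.

Define
$$h_t=\mathrm{sign}(c_i)\sqrt{1-x_t}\;e_t/\bar\sigma$$
at times of type $i$, and $h_t=0$ at untyped times. This tilt has memory $n$.

**Step 3 (Information).** By (1) and (5), at a time of type $i$ the conditional variance of $h_t$ in $M$ is
$$1+\bar\sigma^{-2}\big(U(S_t)-PU(S_t,A_t)+\Gamma_t-\Gamma_{t-1}\big).$$
The type of $t$ is known before $S_{t+1}$ is drawn. So, under any strategy, we may replace $PU(S_t,A_t)$ by $U(S_{t+1})$ in expectation.

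The excess over one then telescopes along each run of typed times, to at most $C(\varepsilon n+1)$. Each gap between runs contributes at most $-(n-\ell)$, which cancels the excess of one run when $\varepsilon$ is small. Therefore
$$\mathbb E\sum_{N\text{ steps}}h_t^2\le N+Cn$$
from every past and under every strategy. Taking $N=n^3$ gives $I=1+O(n^{-2})$.

**Step 4 (Signal).** Work under stationary $\pi_i$, and let $\mathbf 1$ indicate that $t$ has type $i$. On that event,
$$\sqrt{1-x_t}\ge1-x_t/2-(1+C\varepsilon)x_t^2/8.$$
The left side of (5) has stationary mean zero and is $O(n)$. So $\mathbb E[\mathbf 1\sigma_t^2x_t]$ is exponentially small.

By summation by parts, $Hx_t$ differs from $\sum_{j=t-n+2}^{t-1}\alpha_j$ by at most the largest absolute partial sum over the first $C\varepsilon n$ indices. Doob's inequality bounds the $L^2$ norm of this difference by $C\sqrt{\varepsilon n}$. With (4),
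$$\mathbb E[\mathbf 1\sigma_t^2x_t^2]\le\frac{\kappa^2+C\sqrt\varepsilon+o(1)}{\bar\sigma^2n}.$$
Times of other types have exponentially small probability under $\pi_i$. Summing over targets,
$$J\ge\sum_i|c_i|\Big(\bar\sigma_i-\frac{\kappa_i^2+C\sqrt\varepsilon+o(1)}{8\bar\sigma_i^3\,n}\Big).$$
Apply Lemma 2 and let $\varepsilon\to0$. The result matches Appendix E.1, which proves Theorem 4. ∎
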